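# When Risk-Averse Bayesians Average: Two Classification Theorems for Maximum Entropy Markets

Claude

*Autonomous unpublished manuscript*

In a prediction market built on an exponential family, Bayesian updating averages prices, while exponential utility averages share vectors. We ask when either law survives for traders who are both Bayesian and risk averse. We answer this for all regular minimal exponential families, with myopic traders who do not learn from prices.

First, suppose the market maker and the traders hold conjugate beliefs, and the traders have unit risk aversion. The equilibrium price always equals the pooled posterior mean if and only if the securities settle on the long-run average and the family is, up to an affine map, a product of Gaussian location and Poisson families.

Second, suppose at least two securities settle on a single outcome. We show that some prior with a continuous positive density makes the trader, after every sample, move the share vector straight toward a target if and only if the market is a Gaussian location market or a *questionnaire*. A questionnaire is a sequence of yes/no bets, each called off unless a previously tradable event occurs. The weight placed on the target may depend arbitrarily on the market state.

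Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics; G.3 [**Probability and Statistics**]

Additional Key Words and Phrases: Exponential Families, Conjugate Priors, Exponential Utility, Information Aggregation

## 1. INTRODUCTION

This paper has two aims, one for each averaging law in the maximum entropy markets of Abernethy, Kutty, Lahaie and Sami [2014a]. In those markets a Bayesian with a conjugate prior averages *mean* parameters, weighted by sample size. A trader with exponential utility, whose belief lies in the family, averages *natural* parameters, weighted by risk tolerance. The authors point out the mismatch. In their Section 8.2 they begin to analyze a trader of both kinds, and stop at an integral that they leave unevaluated.

Our first aim is to determine when such traders average prices, so that trading does what a statistician holding all their data would do. Theorem 3.2 shows that, with conjugate beliefs and unit risk aversion, this requires settlement on the long-run average. It then holds exactly for products of Gaussian and Poisson families.

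Our second aim is to determine when they average share vectors in a market on one outcome. We ask only that trades point in the right direction, and we allow any prior with a continuous positive density. Theorem 4.2 shows that, with two or more securities, only Gaussian markets and questionnaires qualify. Parameter uncertainty acts as extra risk aversion in the former and has no effect in the latter.

**Related Work.** The published version of the source [Abernethy et al. 2014b] treats risk-neutral Bayesians and risk-averse traders separately. Chakraborty and Das [2015] interpret risk-averse trading as opinion pooling. Frongillo et al. [2015] pool Bayesian agents by eliciting their confidence directly. Aggregation under exponential utility is classical for Gaussian beliefs [Grossman 1976], and Breon-Drish [2015] treats exponential family beliefs. On the sufficiency side, Gaussian variance inflation is familiar from Klein and Bawa [1976], and our computation for questionnaires follows that of Dawid and Lauritzen [1993] for decomposable models. Our main contribution is necessity.

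The closest classifications we know concern other properties: exact saddlepoint approximations [Daniels 1980; Blæsild and Jensen 1985], affine variance functions [Letac 1989], and horizon-independent prediction in one dimension [Bartlett et al. 2013]. Lemma 3.4 is a saddlepoint argument in that tradition, and Lemma 4.3 uses a form of the expansion of Komaki [1996]. In Section 5, the reduction at a vertex resembles Warren's [1996] barycentric coordinates, the product formula is of the Horn type studied by Huh [2014], and the last step is a theorem of Nakajima [1985].

## 2. NOTATION AND DEFINITIONS

We identify an outcome with its vector of payoffs $x\in\mathbf R^d$. The base measure $\omega$ has closed support $\mathcal X$, which lies in no hyperplane. The cost function is
$$C(\theta)=\log\int e^{\langle\theta,x\rangle}\,\omega(dx),$$
and its domain $\Theta$ is nonempty and open. Thus the family $f_\theta=e^{\langle\theta,x\rangle-C(\theta)}$ is regular and minimal.

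Write $\mu=\nabla C$ and $\Sigma=\nabla^2C$, and let $C^*$ be the convex conjugate. The map $\mu$ is an analytic bijection onto the interior $\mathcal M$ of the convex hull of $\mathcal X$ [Barndorff-Nielsen 1978]. Its inverse is $\theta(p)=\nabla C^*(p)$. The *variance function* $V(p)=\Sigma(\theta(p))$ determines the family.

We identify markets that differ by an invertible affine change of payoffs, or by multiplying $\omega$ by the exponential of an affine function. A market is *Gaussian* if it is a normal location family with fixed covariance.

For $n>0$ and $\nu\in\mathcal M$, the conjugate prior $\pi_{n,\nu}$ has density proportional to $e^{n(\langle\nu,\theta\rangle-C(\theta))}$ on $\Theta$. It is proper, and under it $\mu(\theta)$ has mean $\nu$ [Diaconis and Ylvisaker 1979].

A trader has utility $-e^{-aw}/a$ for wealth $w$, with $a>0$. A Bayesian's belief about the payoffs is her predictive distribution. Let $\Lambda$ be its cumulant generating function. At state $\theta$ she buys the $\delta$ that maximizes her certainty equivalent $-\Lambda(-a\delta)/a-C(\theta+\delta)+C(\theta)$. This is strictly concave, so any solution of
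$$\nabla C(\theta+\delta)=\nabla\Lambda(-a\delta)\tag{1}$$
in the interiors of the domains is her unique optimal trade.

## 3. AVERAGING PRICES

### 3.1. The Model

Fix a horizon $M\in\{1,2,\dots,\infty\}$. The securities pay the average $Y$ of $M$ independent outcomes, where $Y=\mu(\theta)$ if $M=\infty$. Let $\Lambda_{n,\nu}$ be the cumulant generating function of $Y$ when $\theta\sim\pi_{n,\nu}$.

The market maker has prior $\pi_{n_0,\nu_0}$. It runs the maximum entropy market whose base measure is its own law for $Y$, so its cost function is $\Lambda_{n_0,\nu_0}$, and it opens at state $0$. Traders $i=1,\dots,N$ have $a=1$ and beliefs $\pi_{n_i,\nu_i}$. Such a belief is what a sample of size $n_i$ and mean $\nu_i$ produces from a flat prior.

Following (1), $p$ is an *equilibrium price* if there are holdings $\delta_i$ with
$$\nabla\Lambda_{n_0,\nu_0}\Big(\sum_j\delta_j\Big)=\nabla\Lambda_{n_i,\nu_i}(-\delta_i)=p\qquad(1\le i\le N),$$
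all arguments lying in the interiors of the domains.

*Definition* 3.1. The family *pools at horizon* $M$ if every $\Lambda_{n,\nu}$ is finite near $0$ and, for every $N\ge1$ and all beliefs, the pooled posterior mean $\bar\nu=\sum_{i=0}^Nn_i\nu_i\big/\sum_{i=0}^Nn_i$ is an equilibrium price.

THEOREM 3.2. *The family pools at horizon $M$ if and only if $M=\infty$ and the family is a product of Gaussian and Poisson families.*

PROOF OF SUFFICIENCY. Conjugate priors factor over products. In a standard Gaussian coordinate, $Y$ is normal with mean $\nu$ and variance $1/n$. In a Poisson coordinate, it is gamma with shape $n\nu$ and rate $n$. In both cases $\nabla\Lambda_{n,\nu}(t)=p$ is solved by $t=nV(p)^{-1}(p-\nu)$. At $p=\bar\nu$ these solutions $t_0,\dots,t_N$ sum to zero, so the holdings $\delta_i=-t_i$ form an equilibrium. □

### 3.2. Splitting a Sample Among Traders

Necessity follows from the next three lemmas.

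LEMMA 3.3. *Suppose the family pools at horizon $M$. For every integer $k\ge1$, the law of $Y$ under $\pi_{k,\nu}$ is that of the average of $k$ independent copies of $Y$ under $\pi_{1,\nu}$. Consequently $M=\infty$.*

PROOF. Given $p\in\mathcal M$, take $n_0$ so large that $\nu_0=p+k(p-\nu)/n_0$ lies in $\mathcal M$. Then $p$ is an equilibrium price both for $k$ traders with belief $\pi_{1,\nu}$ and for one trader with belief $\pi_{k,\nu}$. Each gradient is injective, so the total holdings agree:
$$(\nabla\Lambda_{k,\nu})^{-1}(p)=k\,(\nabla\Lambda_{1,\nu})^{-1}(p).$$
Letting $p$ vary near $\nu$ gives $\Lambda_{k,\nu}(kt)=k\Lambda_{1,\nu}(t)$ for small $t$, which is the first claim.

By the law of large numbers, $Y$ then converges in law to $\nu$ as $k\to\infty$. If $M<\infty$, it converges instead to the average of $M$ draws from $f_{\theta(\nu)}$, which is not constant. □

LEMMA 3.4. *If the family pools, then for all $p,\nu\in\mathcal M$,*
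$$\det\big(V(p)+\partial_{\nu-p}V(p)\big)=\det V(\nu).\tag{2}$$

PROOF. Put $J(p)=C(\theta(p))-\langle\nu,\theta(p)\rangle+C^*(\nu)$. Under $\pi_{k,\nu}$, the density of $Y=\mu(\theta)$ is $e^{-kJ(p)}/(Z_k\det V(p))$ for a constant $Z_k$.

Let $\Lambda=\Lambda_{1,\nu}$, fix $p$ near $\nu$, and set $t=\nabla\Lambda^*(p)$. Tilt the law of $Y$ by $e^{k\langle t,Y\rangle}$. By Lemma 3.3, the result is the law of an average of $k$ independent variables with mean $p$. So $z=\sqrt k\,(Y-p)$ is asymptotically normal with covariance $\nabla^2\Lambda^*(p)^{-1}$. On the other hand, uniformly on compact sets, the density of $z$ is
$$c_k\exp\Big(\sqrt k\,\langle t-\nabla J(p),z\rangle-\tfrac12z^{\top}\nabla^2J(p)z+o(1)\Big),\qquad c_k=\frac{e^{k(\Lambda^*(p)-J(p))}}{k^{d/2}Z_k\det V(p)}.$$
The probabilities of any two balls must have a finite positive limiting ratio, so $t=\nabla J(p)$. Since $\Lambda^*$ and $J$ both vanish at $\nu$, they agree near $\nu$. It follows that $c_k\to(2\pi)^{-d/2}(\det\nabla^2J(p))^{1/2}$.

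As $Z_k$ does not depend on $p$, neither does $\det V(p)^2\det\nabla^2J(p)$. Now $\nabla J=V^{-1}(p-\nu)$, and the symmetry of $\nabla^3C^*$ gives
$$\nabla^2J=V^{-1}(V+\partial_{\nu-p}V)V^{-1}.$$
Hence the left side of (2) is constant for $p$ near $\nu$, and equals $\det V(\nu)$. Analyticity extends this to all $p$. □

### 3.3. Solving the Determinant Identity

In one dimension, (2) says that $V$ is affine. In general it is a single scalar constraint on a matrix, and we must use the symmetry of cumulants.

LEMMA 3.5. *If (2) holds, the family is a product of Gaussian and Poisson families.*

PROOF. Fix $p$ and choose coordinates with $V(p)=I$. Put $T_k=\partial_kV(p)$ and $R_{kl}=\partial_k\partial_lV(p)$, with entries $T_{ijk}$ and $R_{ij,kl}$. Put $P_{ij,kl}=\sum_mT_{ijm}T_{klm}$.

Since $\partial/\partial\theta_k=\sum_mV_{km}\,\partial/\partial p_m$, the third cumulant is $T_{ijk}$ and the fourth is $R_{ij,kl}+P_{ij,kl}$. Both are fully symmetric. In particular $R_{ij,kl}=R_{kl,ij}$.

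Differentiate (2) with respect to $p$ in direction $w$, and write $h=\nu-p$. This gives $\operatorname{tr}[(I+T_h)^{-1}R_{wh}]=0$ for small $h$. Hence $\operatorname{tr}(T_h^rR_{wh})=0$ for all $r\geq0$. We use three cases.

For $r=0$ we get $\sum_iR_{ii,kl}=0$, and therefore $\sum_kR_{kk}=0$.

For $r=1$, the array $\operatorname{tr}(T_jR_{kl})$ is antisymmetric in $(j,l)$ and symmetric in $(k,l)$, so it vanishes. Thus $\sum P_{ij,kl}R_{ij,kl}=0$.

For $r=2$, let $W_{ij,kl}=\operatorname{tr}(T_iT_jR_{kl})$, which is symmetric in each pair. Polarization gives $W_{ij,kl}+W_{il,kj}+W_{jl,ki}=0$. Setting $k=i$, $l=j$ and summing gives $2\sum W_{ij,ij}=-\sum W_{jj,ii}=0$. Written out, this is $\sum P_{ij,kl}R_{ik,jl}=0$.

Subtracting the last two conclusions and using the symmetry of $R+P$,
$$0=\sum P_{ij,kl}\,(P_{ij,kl}-P_{ik,jl})=\tfrac12\sum(P_{ij,kl}-P_{ik,jl})^2=\tfrac12\sum_{j,k}\|T_jT_k-T_kT_j\|^2 .$$
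So the $T_k$ commute. In a common orthonormal eigenbasis, the symmetry of $T$ gives
$$V(p)+\partial_hV(p)=\operatorname{diag}(1+\lambda_ih_i).\tag{3}$$

By (2), $\det V$ is therefore a product of $r\le d$ affine functions with independent linear parts. Pass to fixed affine coordinates in which $\det V(\nu)=c\,\nu_1\cdots\nu_r$. By unique factorization, at *every* $p$ the nonconstant diagonal entries in (3) are the functions $\nu_i/p_i$. Let $v_i$ be the $i$th column of $V$. In the new coordinates, (3) says that $V_{ij}=0$ for distinct $i,j\le r$, and that
$$\partial_iV=\frac{v_iv_i^{\top}}{p_iV_{ii}}\quad(i\le r),\qquad\partial_jV=0\quad(j>r).$$
For $i\le r$, reading off the $i$th column gives $\partial_iv_i=v_i/p_i$ and $\partial_jv_i=0$ for $j\ne i$. So $v_i/p_i$ is constant, and hence so is $\partial_iV$.

Thus $V$ is affine, and it coincides with (3). This is the variance function of a product family, with a Gaussian factor where $\lambda_i=0$ and a scaled, shifted Poisson factor otherwise. □

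This proves Theorem 3.2.

*Remark.* When the family pools, nobody needs to announce a sample size. Each trader's demand scales with $n_i$ in exactly the right way. With unequal risk aversions, the same computation gives the weights $n_i/a_i$.

## 4. AVERAGING SHARES

### 4.1. Straight Trades

We return to the market with cost function $C$, settled on one outcome. A trader *trades straight* if there is a target $\hat\theta\in\Theta$ such that, from every state $\theta\in\Theta$, her optimal trade exists and has the form
$$\delta=\lambda(\theta)\,(\hat\theta-\theta),\qquad\lambda(\theta)>0.$$
A trader whose belief is $f_{\hat\theta}$ does so with $\lambda=1/(1+a)$ [Abernethy et al. 2014a, Prop. 6.1].

*Definition* 4.1. A market is a *questionnaire* if $\omega$ is counting measure on
$$\mathcal X=\{x\in\{0,1\}^d:\ x_i\le\chi_i(x_1,\dots,x_{i-1})\text{ for all }i\}.$$
Here each $\chi_i$ is affine, takes only the values $0$ and $1$ on the feasible prefixes, and takes the value $1$ on at least one of them.

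Question $i$ is asked only when $\chi_i=1$, an event that the earlier securities already replicate. The classical logarithmic market scoring rule (LMSR) is the case $\chi_i=1-x_1-\dots-x_{i-1}$. A finite Markov chain with securities on its transitions at each time is another example.

THEOREM 4.2. *Fix $a>0$ and let $d\ge2$. The following are equivalent.*

(i) *For some prior with a continuous positive density on $\Theta$, the Bayesian trades straight after every finite sample for which her posterior is defined, including the empty sample.*

(ii) *Under every conjugate prior, she trades straight with a weight independent of the state.*

(iii) *The market is Gaussian or a questionnaire.*

*The same holds for $d=1$ if the weights in* (i) *are required to be independent of the state.*

Conjugate priors have conjugate posteriors, so (ii) implies (i).

PROOF THAT (iii) IMPLIES (ii). Take the prior $\pi_{n,\nu}$ and let $\hat\theta=\theta(\nu)$. In a Gaussian market the predictive distribution has mean $\nu$ and covariance $(1+1/n)\Sigma$. Then (1) gives $\lambda=1/(1+a(1+1/n))$.

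In a questionnaire, for $r\in(0,1)^d$ consider the distribution
$$\prod_ir_i^{x_i}(1-r_i)^{\chi_i(x)-x_i}.\tag{4}$$
It belongs to the family, and its parameter $\theta_i$ is $\log\frac{r_i}{1-r_i}$ plus a function of $r_{i+1},\dots,r_d$. So $r\mapsto\theta$ is a bijection onto $\mathbf R^d$, with Jacobian $\prod_i(r_i(1-r_i))^{-1}$.

Under $\pi_{n,\nu}$, the $r_i$ are therefore independent beta variables with parameters $n\nu_i$ and $n(\chi_i(\nu)-\nu_i)$. Since (4) is affine in each $r_i$, the predictive distribution is (4) evaluated at $\mathbf Er$. It lies in the family and has mean $\nu$, so it is $f_{\hat\theta}$, and $\lambda=1/(1+a)$. □

It remains to show that (i) implies (iii).

### 4.2. The Deflection of a Bayesian Trade

Define
$$Q_\eta(x)=(x-\mu(\eta))^{\top}\Sigma(\eta)^{-1}(x-\mu(\eta)),\qquad\Psi_\eta(\theta)=\Sigma(\theta)^{-1}\operatorname{Cov}_\theta(x,Q_\eta).$$
Thus $\Psi_\eta(\theta)$ is the portfolio that best hedges the payoff $Q_\eta$ at state $\theta$. It is also the gradient of $p\mapsto\mathbf E_{\theta(p)}Q_\eta$ at $p=\mu(\theta)$.

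LEMMA 4.3. *Assume* (i). *Then $\Theta=\mathbf R^d$, and for all $\eta$ and $\theta$,*
$$\big(\Psi_\eta(\theta)-\Psi_\eta(\eta)\big)\wedge(\theta-\eta)=0.\tag{5}$$
*If the weights are independent of the state, then $\Psi_\eta(\theta)-\Psi_\eta(\eta)=r_\eta(\theta-\eta)$ for a scalar $r_\eta$.*

PROOF. Start with the empty sample and the prior $\pi$. At each optimal trade $\Lambda(-a\delta)$ is finite, and these trades point in every direction. By convexity, $\Lambda$ is finite on an open ball $B$ about $0$. Now
$$e^{\Lambda(t)}=\int e^{C(\theta+t)-C(\theta)}\pi(\theta)\,d\theta.$$
If $\Theta$ had a supporting hyperplane, a small outward normal $t$ would make the integrand infinite on an open set. So $\Theta=\mathbf R^d$.

Choose outcomes whose running averages $\bar x_n$ converge to $\mu(\eta)$. For large $n$ the likelihood is bounded, so the predictive cumulant generating function $\Lambda_n$ is finite on $B$. Put $\tau_n(t)=\theta(\nabla\Lambda_n(t))$. By (1), the optimal trade from the state $\tau_n(t)+t/a$ is $-t/a$. Taking $t=0$ shows that the target is $\tau_n(0)$, and straightness then gives
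$$\tau_n(t)-\tau_n(0)=(1/\lambda-1)\,t/a,\tag{6}$$
where $\lambda$ is the weight used at that state.

Let $\theta_n=\theta(\bar x_n)$. By convexity, the log likelihood at $\theta$ falls short of its maximum by at least $cn\min(|\theta-\theta_n|,|\theta-\theta_n|^2)$, with $c>0$ fixed. So the region $|\theta-\theta_n|>1$ contributes an exponentially small amount to the posterior expectation of any polynomial or $\pi$-integrable function. On its complement, dominated convergence shows that the posterior moments of $\sqrt n(\theta-\theta_n)$ tend to those of $N(0,\Sigma(\eta)^{-1})$.

Let $\bar\theta_n$ be the posterior mean. By Taylor's theorem, a smooth $\pi$-integrable function $g$ has posterior expectation
$$g(\bar\theta_n)+\tfrac1{2n}\operatorname{tr}\big(\Sigma(\eta)^{-1}\nabla^2g(\eta)\big)+o(1/n).$$
For $g(\theta)=\mathbf E_\theta\varphi$, the trace is $\mathbf E_\eta[(Q_\eta-d)\varphi]$. Apply this to $\varphi=xe^{\langle t,x\rangle}$ and $\varphi=e^{\langle t,x\rangle}$ with $t\in B$, and divide:
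$$\nabla\Lambda_n(t)=\mu(\bar\theta_n+t)+\tfrac1{2n}\operatorname{Cov}_{\eta+t}(x,Q_\eta)+o(1/n).$$
Inverting $\mu$ gives
$$2n\big(\tau_n(t)-\tau_n(0)-t\big)\longrightarrow\Psi_\eta(\eta+t)-\Psi_\eta(\eta).$$
By (6), the left side is a multiple of $t$. The multiplier does not depend on $t$ if the weight does not depend on the state. This proves both claims for $\theta-\eta\in B$, and analyticity gives the rest. □

### 4.3. Straightness Forces a Polynomial Relation

Let $y_\eta(p)=C^*(p)-\langle\eta,p\rangle$, whose gradient is $\theta(p)-\eta$. By (5), the price of $Q_\eta$, net of a fixed hedge, is locally some function of $y_\eta$. We show that this function is a polynomial.

LEMMA 4.4. *Let $d\ge2$, and let $\mathcal E$ be a finite-dimensional space of analytic functions on $\mathcal M$. For $\eta$ outside a proper algebraic subset of $\mathbf R^d$, every $F\in\mathcal E$ satisfying $\nabla F\wedge\nabla y_\eta\equiv0$ is a polynomial in $y_\eta$.*

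PROOF. The condition is a finite linear system for $F$ whose coefficients are affine in $\eta$. Choose a basis of its solutions over the field $\mathbf R(\eta)$ and clear denominators. Outside a proper algebraic set, this specializes to a basis of the solutions at $\eta$.

It therefore suffices to treat one basis element $\Phi(p,\eta)$. It is a polynomial in $\eta$, of degree less than some $k$, and it satisfies the condition for all $\eta$. Near a point with $\theta(p)\ne\eta$, the map $(p,\eta)\mapsto(\eta,y_\eta(p))$ is a submersion, and $\Phi$ is constant on its local fibers. So locally $\Phi=h(\eta,y_\eta(p))$ with $h$ analytic.

For fixed $p$, the map $\eta\mapsto(\eta,y_\eta(p))$ is affine. Hence the $k$th differential of $h$ at $(\eta,y)$, viewed as a homogeneous polynomial, vanishes on the hyperplane
$$\{(v,-\langle v,p\rangle):v\in\mathbf R^d\}$$
for every $p$ in the fiber over $(\eta,y)$. That fiber has dimension $d-1\ge1$, so it supplies infinitely many hyperplanes. The $k$th differential is therefore zero, and $h$ is a polynomial. The identity extends to all $(p,\eta)$ by analyticity. □

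### 4.4. The Gaussian Alternative

LEMMA 4.5. *Let $\Theta=\mathbf R^d$. Suppose that for some $\eta$, some affine function $\ell$ and some nonconstant polynomial $h$, we have $\mathbf E_\theta[Q_\eta-\ell]=h(y_\eta(\mu(\theta)))$ for all $\theta$. Then the market is Gaussian.*

PROOF. Replace $\omega$ by $f_\eta\omega$, and change coordinates so that $Q_\eta-\ell$ is $|x|^2$ plus a constant. After absorbing constants into $h$, the hypothesis reads
$$\Delta C+|\nabla C|^2=h(K),\qquad K=\langle\theta,\nabla C\rangle-C=C^*(\mu)\ge0.\tag{7}$$

We first show that $C(\theta)\le A(1+|\theta|^2)$ for some $A$. If $h(K)\le A(1+K)$ for all $K\ge0$, then $|\mu|^2\le A(1+K)$, and so
$$C=\langle\theta,\mu\rangle-K\le|\theta||\mu|-|\mu|^2/A+1\le A|\theta|^2/4+1.$$

Otherwise $h$ has degree at least two and a positive leading coefficient. As $C$ is finite everywhere, $C^*$ is superlinear, so $h(K)\ge2|\mu|^2-A$ for some $A$. Then (7) gives $\Delta C\ge|\nabla C|^2-A$. We use a blow-up argument of Keller–Osserman type. The average $g(r)$ of $\partial_rC$ over the sphere of radius $r$ is nondecreasing and satisfies
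$$g'+(d-1)g/r\ge g^2-A.$$
If $g$ were unbounded, it would blow up at a finite radius, so $g$ is bounded. By monotone convergence, its limit is the average of $\sup_{x\in\mathcal X}\langle v,x\rangle$ over unit vectors $v$. Hence $\mathcal X$ is bounded, and $C$ grows at most linearly.

Now fix $v$ and consider the entire functions
$$L(s)=\int e^{s\langle v,x\rangle}d\omega,\qquad L_2(s)=\int|x|^2e^{s\langle v,x\rangle}d\omega.$$
On the real axis, (7) says that $L_2/L=h(sL'/L-\log L)$. Suppose $L$ has a complex zero. Continuing this identity around the zero adds a nonzero multiple of $2\pi i$ to $\log L$ and changes nothing else. Repeating the loop, $h$ takes one value at infinitely many points, which is impossible.

So $\log L$ is entire, and its real part is at most $C((\operatorname{Re}s)v)=O(1+|s|^2)$. By the Borel–Carathéodory inequality, it is a polynomial of degree at most two. Thus every $\langle v,x\rangle$ is normal under $\omega$. □

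Call a market with $\Theta=\mathbf R^d$ *hedgeable* if every $Q_\eta$ agrees on $\mathcal X$ with an affine function.

PROPOSITION 4.6. *Under* (i), *with state-independent weights if $d=1$, the market is Gaussian or hedgeable.*

PROOF. Put $F_\eta(p)=\mathbf E_{\theta(p)}[Q_\eta-\langle\Psi_\eta(\eta),x\rangle]$. These functions lie in the finite-dimensional space of prices of quadratic payoffs. For $d\ge2$, Lemmas 4.3 and 4.4 show that $F_\eta$ is a polynomial in $y_\eta$ for a dense set of $\eta$. For $d=1$, Lemma 4.3 gives $F_\eta=r_\eta y_\eta+\text{const}$ directly.

If the market is not Gaussian, Lemma 4.5 makes each of these polynomials constant. By uniqueness of Laplace transforms and continuity in $x$, $Q_\eta$ is then affine on $\mathcal X$. The affine functions on $\mathcal X$ are closed under pointwise limits, so this holds for every $\eta$. □

## 5. THE STRUCTURE OF HEDGEABLE MARKETS

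We finish the proof of Theorem 4.2 by showing that a hedgeable market is a questionnaire. Throughout this section the market is hedgeable. For the inductions we allow $d=0$, a single outcome whose only facet is empty.

### 5.1. Finiteness

Embed $\mathcal X$ in $\mathbf R^{d+1}$ by prepending a coordinate $1$. Let $\mathcal A$ be the space of linear forms, viewed as payoffs on $\mathcal X$. Let $\sigma$ be the interior of the cone generated by $\mathcal X$.

For $u\in\sigma$ there is a unique $\xi(u)\in\mathcal A$ such that $w_u(x)=e^{\xi(u)\cdot x}$ satisfies $\int x\,w_u\,d\omega=u$. Put
$$H(u)=\int xx^{\top}w_u\,d\omega,\qquad D=\det H.$$
The derivative of $\xi$ is $H^{-1}$, and both $w_u$ and $H$ are homogeneous of degree one in $u$. At $u=(1,\mu(\eta))$ we have $D=\det\Sigma(\eta)$ and $x^{\top}H^{-1}x=1+Q_\eta(x)$.

Hedgeability therefore gives $x^{\top}H^{-1}x=c(u)\cdot x$ on $\mathcal X$, for some $c(u)\in\mathcal A$. Then
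$$\partial_v\log D=\int(x^{\top}H^{-1}x)(x^{\top}H^{-1}v)\,w_u\,d\omega=c(u)\cdot v.$$
Thus, for $x\in\mathcal X$,
$$\partial_x\log D=x^{\top}H^{-1}x=\partial_x\log w_u(x),\tag{8}$$
so $w_u(x)/D(u)$ is constant along lines parallel to $x$.

LEMMA 5.1. *$\mathcal X$ is finite, and each of its points is a vertex of its convex hull.*

PROOF. Normalize so that $\omega$ is a probability measure with identity covariance. As $Q_0$ is affine on $\mathcal X$, the set $\mathcal X$ lies on a sphere. Let $\rho\ge1$ bound its squared diameter.

Fix $x\in\mathcal X$, and let $f_\epsilon$ be the member of the family with mean $(1-\epsilon)x+\epsilon\mu(0)$. The function $y\mapsto|y-x|^2$ is affine on $\mathcal X$ and vanishes at $x$. Its expectation under $f_\epsilon$ is therefore at most $\epsilon\rho$, and so $\det\Sigma_\epsilon\le(\epsilon\rho)^d$.

Applying (8) along the ray $(1,\mu(0))+sx$ gives $f_\epsilon(x)=\epsilon^{-d}\det\Sigma_\epsilon\le\rho^d$. Since $\log f_\epsilon$ is affine and $\int\log f_\epsilon\,d\omega\le0$,
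$$\mathrm{KL}(f_\epsilon\omega\,\|\,\omega)=(1-\epsilon)\log f_\epsilon(x)+\epsilon\int\log f_\epsilon\,d\omega\le d\log\rho.$$
As $\epsilon\to0$, the measure $f_\epsilon\omega$ tends to the point mass at $x$. Lower semicontinuity gives $\omega(\{x\})\ge\rho^{-d}$. So $\mathcal X$ is finite, and its points are vertices because they lie on a sphere. □

### 5.2. A Product Formula

A *facet form* is a nonzero nonnegative member of $\mathcal A$ vanishing on a facet, taken up to scale. Such a form $\ell$ satisfies $\ell^{\top}H\ell\le(\max_{\mathcal X}\ell)\,\ell(u)$. Hence $D\to0$ at every boundary point of $\sigma$.

LEMMA 5.2. *Let $d\ge1$ and $x\in\mathcal X$, and write $\bar y$ for the image of $y$ in $\mathbf R^{d+1}/\mathbf Rx$. Some set $\mathcal X_x$ of images of other outcomes, with their $\omega$-weights, is a hedgeable market of dimension $d-1$. Its open cone is the image of $\sigma$, and its determinant is*
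$$D_x(\bar u)=\frac{D(u)}{\omega(x)\,w_u(x)}.\tag{9}$$

PROOF. Consider the linear forms $\kappa$ on the quotient with $\kappa(\bar y)\ge1$ for all $y\ne x$. They form a polyhedron, which is nonempty because $x$ is a vertex and which contains no line. Choose a vertex $\kappa$ of it. Then $\mathcal X_x=\{\bar y:\kappa(\bar y)=1\}$ spans the quotient.

For any linear form $\zeta$ on the quotient, the weights $\epsilon^{\kappa(\bar y)-1}e^{\zeta(\bar y)}$ equal $w_{u_\epsilon}(y)$ for some $u_\epsilon\in\sigma$. The weight of $x$ is $1/\epsilon$, the weights on $\mathcal X_x$ do not depend on $\epsilon$, and the others vanish as $\epsilon\to0$. So $\bar u_\epsilon$ converges to a point $\bar u$. By varying $\zeta$ we obtain every point of the open cone of $\mathcal X_x$.

Writing $H_x$ for the matrix of the smaller market, Schur complements give
$$\epsilon D(u_\epsilon)\to\omega(x)D_x(\bar u),\qquad y^{\top}H(u_\epsilon)^{-1}y\to\bar y^{\top}H_x(\bar u)^{-1}\bar y.$$
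The second limit belongs to $\mathcal A$ and vanishes at $x$, so $\mathcal X_x$ is hedgeable.

By (8), the right side of (9) is a positive continuous function of $\bar u$ on the image of $\sigma$. The first limit proves (9) on the open cone of $\mathcal X_x$. Since $D_x\to0$ at the boundary of that cone, no boundary point lies in the image of $\sigma$. So the two cones agree. □

Call a nonempty event $S\subseteq\mathcal X$ *tradable* if $1_S\in\mathcal A$, and write $u(S)=1_S\cdot u$. Call $S$ *elementary* if it consists of the outcomes off some facet.

LEMMA 5.3. *There are integers $k_S$, indexed by the tradable events and summing to $d+1$, such that*
$$D(u)=\mathrm{const}\cdot\prod_Su(S)^{k_S},\qquad\omega(x)\,w_u(x)=\prod_{S\ni x}u(S)^{k_S}.\tag{10}$$
*Every elementary event is tradable and has $k_S=1$. Every other tradable event has $k_S\le0$.*

PROOF. We use induction on $d$, the case $d=0$ being immediate. Let $\Pi$ be the product of the facet forms. By (9), for every $\ell\in\mathcal A$,
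$$\frac{\ell(u)}{D(u)}=\sum_x\frac{\ell(x)}{D_x(\bar u)}.$$
The facet forms of $\mathcal X_x$ are those of $\mathcal X$ that vanish at $x$. By induction, each $\Pi/D_x$ is a polynomial. Taking two coprime choices of $\ell$ shows that $\Pi/D$ is a polynomial. So $D$ and all the $w_u(x)$ are homogeneous rational functions.

Evaluate $\xi$ on a basis chosen from $\mathcal X$ and factor. Locally,
$$\xi=\xi_0+\sum_je_j\log|q_j(u)|,$$
where the $q_j$ are pairwise non-proportional irreducible homogeneous polynomials and $0\ne e_j\in\mathcal A$. The derivative $H^{-1}=\sum_je_j\otimes dq_j/q_j$ is symmetric, so $q_j$ divides $e_j\wedge dq_j$. By degree, $e_j\wedge dq_j=0$. Thus $q_j$ is a polynomial in $e_j(u)$, and so is a multiple of $e_j(u)$.

Now (8) gives $\partial_x\log D=\sum_je_j(x)^2/e_j(u)$ for all $x\in\mathcal X$. Comparing poles shows that $D=\mathrm{const}\cdot\prod_je_j(u)^{k_j}$ for integers $k_j$, and that $e_j^2=k_je_j$ on $\mathcal X$. So $e_j=k_j1_{S_j}$ for a tradable event $S_j$. Set $k_S=0$ for the remaining events.

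This proves (10) up to a constant factor for each $x$, and letting $u\to x$ shows that the factor is $1$. Since $D$ vanishes on every facet and $\Pi/D$ is a polynomial, the positive exponents are exactly as claimed. Finally, $D$ has degree $d+1$. □

By (10), $\log\omega\in\mathcal A$. We may therefore take $\omega$ to be counting measure.

### 5.3. Recovering the Questions

Let $\Gamma$ be the monoid of payoffs in $\mathcal A$ with nonnegative integer values. The support of each nonzero member contains an elementary event, so the elementary indicators generate $\Gamma$. Let $\mathcal I$ be the binomial ideal of relations among these generators. Its height is the number of elementary events minus $d+1$. By Lemma 5.3, this equals $-\sum k_S$, summed over the non-elementary $S$.

For $0\ne g\in\Gamma$, form a graph $G_g$ on the elementary events $F$ with $1_F\le g$, joining $F$ and $F'$ when $1_F+1_{F'}\le g$. The number $b(g)$ of minimal generators of $\mathcal I$ in degree $g$ is one less than the number of components of $G_g$ [Miller and Sturmfels 2005, Thm. 9.2].

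LEMMA 5.4. *If $g=1_S$ for a non-elementary tradable event $S$, then $b(g)=-k_S$. Otherwise $b(g)=0$. Hence $\mathbf C[\Gamma]$ is a complete intersection.*

PROOF. We use induction on $d$, the case $d=0$ being trivial.

Suppose $g(x)=0$ for some $x$. By Lemma 5.2, restriction identifies the payoffs vanishing at $x$ with the payoffs of $\mathcal X_x$. It preserves nonnegativity and elementary indicators, and so preserves $G_g$. By (9) and (10), $D_x$ is a constant times $\prod_{S\not\ni x}u(S)^{k_S}$, so the exponents also match. The claim follows by induction.

Suppose $g\ge1$ and $g\ne1$. An elementary $F$ with $1_F\le g-1$ is adjacent to every other vertex of $G_g$, so $b(g)=0$.

It remains to treat $g=1$. Let $G_1$ have $j$ components. The number of generators of $\mathcal I$ is at least its height, so the cases already proved give $j-1\ge-k_{\mathcal X}\ge0$. This settles $j=1$.

Let $j\ge2$, and let $\mathcal A_i$ be the span of the indicators in the $i$th component. Every elementary event extends to a partition of $\mathcal X$ into elementary events, so $1\in\mathcal A_i$. Each minimal binomial generator has some degree $1_S$, and there are two cases.

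- If $S\ne\mathcal X$, all elementary events inside $S$ are adjacent to one inside its complement. So the binomial involves only one component.
- If $S=\mathcal X$, each of its two monomials is a partition of $\mathcal X$, and so lies in one component.

These binomials span all linear relations among the elementary indicators. Therefore $\mathcal A/\mathbf R=\bigoplus_i\mathcal A_i/\mathbf R$. Each facet form lies in one $\mathcal A_i$, so the convex hull of $\mathcal X$, and with it $\mathcal X$, is a product of $j$ factors of positive dimension.

Each factor is hedgeable and has a connected graph $G_1$. By induction, its sure event has exponent zero. The covariance is block diagonal, so the determinants $D_i$ of the factors satisfy $D=u(\mathcal X)^{1-j}\prod_iD_i$. Hence $k_{\mathcal X}=1-j$, as required. □

We now use the following theorem [Nakajima 1985; see Dais et al. 2001, Thm. 4.7]. Let $\mathcal P$ be a $d$-dimensional lattice polytope, and let $\Gamma$ be the monoid of integral affine functions nonnegative on it. If $\mathbf C[\Gamma]$ is a complete intersection, then $\mathcal P$ is lattice equivalent to
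$$\{x:\ 0\le x_i\le\chi_i(x_1,\dots,x_{i-1}),\ 1\le i\le d\},$$
where each $\chi_i$ is integral, affine, and nonnegative on the polytope defined by the preceding inequalities.

PROOF THAT (i) IMPLIES (iii). By Proposition 4.6 we may assume that the market is hedgeable. By Lemma 5.4, Nakajima's theorem applies to the convex hull $\mathcal P$ of $\mathcal X$, with the lattice dual to the integer-valued payoffs.

The elementary indicators span $\mathcal A$ and take values in $[0,1]$ on $\mathcal P$. At a lattice point they equal $0$ or $1$, so every lattice point of $\mathcal P$ is a vertex. Hence $\mathcal X$ is exactly the set of lattice points.

If some $\chi_i$ were at least $2$ at a feasible prefix, then setting $x_i=0,1,2$ and all later coordinates to $0$ would give three collinear vertices. So $\chi_i$ takes only the values $0$ and $1$ on feasible prefixes. It takes the value $1$ because $\mathcal P$ has dimension $d$. As $\omega$ is counting measure, the market is a questionnaire. □

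*Example* 5.5. Take three binary events, with a security on each and on each pairwise conjunction. There are eight outcomes and $d=6$. Each question of a questionnaire adds one outcome for each prefix at which it is asked. So a questionnaire with $d+2$ outcomes asks some question at two prefixes, and contains a parallelogram. Here the only affine dependence involves all eight outcomes, so the market is not a questionnaire. Hence no prior with a continuous positive density makes the Bayesian trade straight after every sample. Adding a security on the triple conjunction gives the LMSR, where she does.

## 6. CONCLUSIONS

For risk-averse Bayesians, the two averaging laws hold on different lists of families. Prices average for Gaussian–Poisson products settled on the long-run mean. Shares average for Gaussian markets and questionnaires. Only the Gaussian family is on both lists.

Both theorems assume exponential utility and traders who do not learn from prices. They also quantify over all sample sizes, and the proofs use large samples. We have not determined whether further families appear when the sample size is held fixed.
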